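\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Vc}{\mathcal{V}_\varepsilon^c}
\newcommand{\data}{\boldsymbol{y}_n,\boldsymbol{X}_n}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Polynomial Tails of Variational Bayes Neural Networks}
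\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The posterior of a Bayesian neural network leaves exponentially small mass outside a Hellinger neighborhood of the true density. For the Gaussian mean-field variational posterior, Bhattacharya and Maiti proved only a polynomial bound. We show that this loss is a property of the variational posterior itself. Consider an overparametrized logistic network with $n^a$ nodes and their flat prior, whose variance is of order $n^u$. The variational mass outside the $\varepsilon$-neighborhood is at least $n^{-I(\varepsilon)-o(1)}$, where $I$ is an explicit function that tends to $1+u-a$ as $\varepsilon\to0$. The exponent $I(\varepsilon)$ is attained. The same result holds with $u=0$ for ReLU networks under a fixed normal prior, where it shows that the exponent $1-a$ given by the usual change of measure argument is the best possible. The proof determines the limiting variational law of the redundant nodes. They keep the prior on their output weights and are switched off through their input weights, so that each of them fires with probability $n^{-1-u+o(1)}$.
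\end{abstract}
\end{frontmatter}

\section{Introduction}

The posterior of a Bayesian neural network is often replaced by the closest product of normal distributions in Kullback--Leibler (KL) divergence \citep{GRA,BLU}. We study how much of the concentration of the posterior survives this step. The regression function is modeled by a network with one hidden layer,
\begin{equation}\label{e:net}
f_\theta(x)=\beta_0+\sum_{j=1}^{k_n}\beta_j\,\psi\Big(\gamma_{j0}+\sum_{h=1}^p\gamma_{jh}x_h\Big),\qquad k_n\sim n^a,\quad 0<a<1 .
\end{equation}
Let $\mathcal V_\varepsilon$ be the $\varepsilon$-Hellinger neighborhood of the true density. For logistic $\psi$, \cite{LEE} proved consistency of the true posterior $\pi(\cdot|\data)$, and \cite{BM} proved that the variational posterior $\pi^*$ satisfies
\begin{equation}\label{e:bm}
\pi^*(\Vc)=o_P(n^{-\delta}),\qquad 0\le\delta<1-a,
\end{equation}
provided the true function is approximated well enough. Their Theorem 3.1 uses a fixed normal prior. Their Theorem 3.2 uses a flat normal prior with variance of order $n^u$, $u>1$, which accommodates large weights. They contrast \eqref{e:bm} with the exponential decay of $\pi(\Vc|\data)$. However, \eqref{e:bm} is an upper bound, and it does not show that the two posteriors behave differently.

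The source of the polynomial rate is the change of measure inequality
\begin{equation}\label{e:com}
\pi^*(\Vc)\le\frac{d_{KL}(\pi^*,\pi(\cdot|\data))+\log2}{-\log\pi(\Vc|\data)} .
\end{equation}
Arguments of this kind underlie the general theory of \cite{ZG}, \cite{YPB}, \cite{AR} and \cite{RS}, and the results for deep networks of \cite{CA}, \cite{BSC} and \cite{CE}. They give polynomial tail bounds, which can be very wasteful. For mean-field families with unrestricted factors in regular parametric models, \cite{HY} proved sub-Gaussian tails (see also \citealp{YY}) and asked whether such bounds hold for a broader class of variational approximations. Since normal distributions have light tails, one might expect a similar improvement of \eqref{e:bm}.

A separate line of work describes the variational optimum in neural networks. \cite{TT} observed that redundant nodes are pruned, with output weights concentrated at zero and input weights at the prior. \cite{ZR} proved an exact form of pruning for linear networks. \cite{COK} showed that networks with odd activations revert to the prior predictive distribution when the width grows and the data are fixed. We are not aware of a polynomial lower bound on $\pi^*(\Vc)$ for a consistent variational neural network.

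{\it Our contribution:} We prove such a lower bound and find its exact exponent. For the logistic network with prior variance of order $n^u$, $u>0$, and for every true function for which the network is overparametrized,
\[
\pi^*(\Vc)\ge n^{-I(\varepsilon)-o_P(1)}\qquad\text{although}\qquad \pi(\Vc|\data)\le e^{-n\varepsilon/2+o_P(n)} .
\]
The exponent $I(\varepsilon)$ depends only on $\varepsilon,p,u,a$ and tends to $1+u-a$ as $\varepsilon\to0$. Thus the exponent in Theorem 3.2 of \cite{BM} cannot be raised above $1+u-a$. The bound also holds, with $u=0$, for ReLU networks under a fixed normal prior. For this standard model, the exponent $1-a$ given by \eqref{e:com} cannot be raised at all. The lower bound persists if the variational problem is solved only up to an error $o(k_n)$.

We prove a matching upper bound in two cases. The first is small $\varepsilon$ and an arbitrary overparametrized true function, for ReLU networks and for logistic networks with small $u$. The second is a constant true function, for all $\varepsilon$ and $u$.

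The mechanism is the reverse of the pruning described above. Silencing a node through its output weight costs order $\log n$ in KL divergence. It is much cheaper to keep the prior on the output weight and to make the pre-activation negative with high probability, which costs about $\frac{p+1}{2}\log\log n$. We prove that all but $o(k_n)$ nodes do this. A normal distribution cannot make the pre-activation negative with certainty, so these nodes occasionally fire, and their output weights then spoil the fit.

Section 2 gives the model and defines $I(\varepsilon)$. Section 3 contains the lower bound. Section 4 describes the redundant nodes and proves the upper bound. Section 5 shows that higher moments diverge under the flat prior. Section 6 discusses what remains open, and the Appendix contains the supporting results.

\section{Model and Assumptions}

Fix $p\ge1$ and put $d=p+1$. We include the constant coordinate $x_0=1$ in the feature vector, so that $x\in\X=\{1\}\times[0,1]^p\subset\R^d$. The uniform distribution on $\X$ is denoted by $\vol$ or $dx$, and its $L_2$ norm by $\|\cdot\|_2$. The data are
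\[
y_i=f_0(x_i)+\sigma_0\xi_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are uniform on $\X$, the $\xi_i$ are $N(0,1)$, and all are independent. We assume that $\|f_0\|_2<\infty$ and that $\sigma_0$ is known. The symbols $o_P$ and $O_P$ refer to this law. We write $|\cdot|$ for the Euclidean norm and $w\circ x$ for the coordinatewise product. Positive constants $c,C$ may change from line to line.

\medskip\noindent{\bf Prior distribution:} The parameters in \eqref{e:net} are independent $N(0,\zeta_n^2)$, with $\zeta_n^2=\zeta^2n^u$ and $\zeta>0$ fixed. We treat two models together:
\begin{align*}
(M1)&\qquad \psi(t)=1/(1+e^{-t})\ \text{ and }\ u>0,\\
(M2)&\qquad \psi(t)=\max(t,0)\ \text{ and }\ u=0.
\end{align*}
Model (M1) includes the setting of Theorem 3.2 in \cite{BM}.

\medskip\noindent{\bf Overparametrization:} The number of nodes satisfies
\[
(C1)\qquad k_n\sim n^a,\quad 0<a<1 .
\]
We assume that there are networks $f_{\theta_{0n}}$ with $k_{0n}\ge0$ nodes such that, for some $0\le a_0<a$,
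\[
(B)\qquad R_n:=1+k_{0n}\log n+n\|f_{\theta_{0n}}-f_0\|_2^2+|\theta_{0n}|^2/\zeta_n^2=O(n^{a_0}).
\]
If $f_0$ is constant then $R_n=O(1)$, and if it is a finite network then $R_n=O(\log n)$. In both cases (B) holds for every $a$. If $f_0$ is a mixture of the functions $\psi(\gamma^\top x)$ with respect to a finite signed measure of bounded support, the sampling argument in \cite{BAR} gives $R_n=O(\sqrt n\log n)$, so (B) holds for $a>1/2$. More generally, suppose that the assumptions (A1) and (A2) of \cite{BM}, or (A1) and (A3) with $v<u$, hold with some $\delta>0$ for networks with $O(n^{a'})$ nodes. Then (B) holds for every $a>\max(a',1-\delta)$.

\medskip\noindent{\bf Variational family:} Let $\Q_n$ be the family of products of nondegenerate normal distributions for $\theta$. Let $\pi^*$ be any minimizer of $d_{KL}(q,\pi(\cdot|\data))$ over $\Q_n$, where $d_{KL}(q,q')=\int q\log(q/q')$. For $\Delta\ge0$, let $\Q_n(\Delta)$ be the set of $q\in\Q_n$ whose divergence exceeds the minimum by at most $\Delta$.

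We use the standardized weights $b_j=\beta_j/\zeta_n$ and $g_j=\gamma_j/\zeta_n$, and parametrize $q\in\Q_n$ by
\begin{equation}\label{e:par}
b_j\sim N(m_j,s_j^2),\qquad g_j\sim\nu_j=N\big(-\mu_j,\,T^{-2}\diag(w_j)^2\big),\qquad T=\sqrt{2(1+u)\log n},
\end{equation}
with $\mu_j\in\R^d$ and $w_j\in(0,\infty)^d$. In both models, $\psi_n(t)=\psi(\zeta_nt)$ is nondecreasing and $\zeta_n$-Lipschitz, and
\begin{equation}\label{e:act}
0\le\psi_n(t)\le C(1+|t|)\ \text{ for all }t,\qquad \psi_n(t)\ge c\min(t,1)\ \text{ for }t\ge0 .
\end{equation}

\medskip\noindent{\bf Hellinger neighborhood:} Let $l_\theta$ and $l_0$ be the densities of $(y,x)$ under $f_\theta$ and $f_0$. As in \cite{BM}, $\mathcal V_\varepsilon=\{\theta:d_H(\theta)<\varepsilon\}$, where
\begin{equation}\label{e:hel}
d_H(\theta)=\iint\big(\sqrt{l_\theta}-\sqrt{l_0}\big)^2dy\,dx=2\int\Big(1-e^{-(f_\theta(x)-f_0(x))^2/(8\sigma_0^2)}\Big)dx .
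\end{equation}
Throughout, $0<\varepsilon<2$ is fixed.

\medskip\noindent{\bf Tail exponent:} Let $(\mu^*,w^*)$ minimize
\begin{equation}\label{e:prog}
J(\mu,w)=\tfrac12|\mu|^2-\sum_{h=0}^p\log w_h
\end{equation}
over the convex set
\[
\mathcal C=\big\{(\mu,w)\in\R^d\times(0,\infty)^d:\ \mu^\top x\ge|w\circ x|\ \text{ for all }x\in\X\big\}.
\]
For $z\in\R^d$ let $H(z)=\{x\in\X:(w^*\circ z-\mu^*)^\top x\ge0\}$, and define
\begin{equation}\label{e:I}
I(\varepsilon)=\inf\Big\{\sum_{l=1}^M\big((1+u)|z_l|^2-a\big):\ M\ge1,\ |z_l|\ge1,\ \vol\Big(\bigcup_{l=1}^MH(z_l)\Big)\ge\frac\varepsilon2\Big\}.
\end{equation}
In the proofs, a redundant node fires on $H(z)$ with probability about $n^{-(1+u)|z|^2}$, there are about $n^a$ such nodes, and a fraction $\varepsilon/2$ of $\X$ has to be covered. By Lemma \ref{l:I}, the pair $(\mu^*,w^*)$ exists and is unique, and
\begin{equation}\label{e:Ib}
1+u-a\le I(\varepsilon)\le(1+u)\sum_{h=0}^p\Big(\frac{\mu_h^*}{w_h^*}\Big)^2-a,\qquad \lim_{\varepsilon\to0}I(\varepsilon)=1+u-a .
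\end{equation}
For example, when $p=1$ the constraint is active at both endpoints. Minimizing \eqref{e:prog} then gives $w_0^*=\mu_0^*$, $\mu_1^*=r_*\mu_0^*$ and $w_1^*=\sqrt{r_*(r_*+2)}\,\mu_0^*$, where $r_*\approx0.675$ solves $r^3+3r^2-r-1=0$. In this case $I(\varepsilon)\le1.26(1+u)-a$ for every $\varepsilon$.

\section{Lower bound on the tail of the variational posterior}

\begin{theorem}\label{t:low}
Suppose that (C1) and (B) hold in model (M1) or (M2). Then
\[
\pi^*(\Vc)\ge n^{-I(\varepsilon)-o_P(1)},\qquad\text{while}\qquad \pi(\Vc|\data)\le e^{-n\varepsilon/2+o_P(n)} .
\]
More generally, for every deterministic sequence $0\le\Delta_n=o(k_n)$,
\[
\inf_{q\in\Q_n(\Delta_n)}q(\Vc)\ge n^{-I(\varepsilon)-o_P(1)} .
\]
\end{theorem}

The variational posterior in this theorem is consistent. Indeed, \eqref{e:com} and Proposition \ref{p:post} give $\pi^*(\Vc)=O_P(n^{-(1-a)}\log\log n)$. By \eqref{e:Ib}, a bound $\pi^*(\Vc)=O_P(n^{-\delta})$ can hold for all $\varepsilon$ only if $\delta\le1+u-a$. In model (M2) the two exponents agree, and in model (M1) they differ by $u$.

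The proof rests on Proposition \ref{p:near}, which gives the variational law of at least half of the nodes. We first bound the probability that a few of these nodes fire on a large enough set. We then show that the rest of the network cannot compensate for them.

\begin{proof}[Proof of Theorem \ref{t:low}]
The bound for the true posterior is in Proposition \ref{p:post}. By Proposition \ref{p:near}, with probability tending to one, every $q\in\Q_n(\Delta_n)$ has a set $\mathcal D$ of at least $k_n/2$ nodes on which, uniformly,
\begin{equation}\label{e:shape}
(\mu_j,w_j)=(\mu^*,w^*)+o(1),\qquad s_j\ge1/2 .
\end{equation}
Fix $z_1,\dots,z_M$ admissible in \eqref{e:I}, and fix $0<t<1$. The constants $c,C$ in this proof may depend on the $z_l$, but not on $t$.

\medskip\noindent{\it Step 1: firing.} Put $\varphi(x)=\max_l(w^*\circ z_l-\mu^*)^\top x$ and $S=\{x\in\X:\varphi(x)>-t\}$. Then $\vol(S)>\varepsilon/2$. This is clear if $S=\X$. Otherwise the continuous function $\varphi$ takes values in $(-t,0)$ on a set of positive volume, in addition to being nonnegative on $\bigcup_lH(z_l)$.

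Let $e_0=(1,0,\dots,0)$, and let $U_l$ be the ball of radius $t/\sqrt d$ about $w^*\circ z_l-\mu^*+3te_0$. Since $|x|\le\sqrt d$,
\begin{equation}\label{e:fire}
g^\top x\ge(w^*\circ z_l-\mu^*)^\top x+2t\qquad(g\in U_l,\ x\in\X).
\end{equation}
By \eqref{e:par} and \eqref{e:shape}, for $j\in\mathcal D$ the density of $\nu_j$ on $U_l$ is at least $n^{-(1+u)|z_l|^2-Ct}$ for large $n$. After increasing $C$, the same lower bound holds for $\nu_j(U_l)$.

Divide $\mathcal D$ into $M$ groups of at least $k_n/(3M)$ nodes. Let $\mathcal G$ be the event that, for each $l$, group $l$ contains a node $j$ with $g_j\in U_l$, and call the first such node $j_l$. By independence and the inequality $1-(1-v)^N\ge\frac12\min(1,Nv)$,
\begin{equation}\label{e:G}
q(\mathcal G)\ge c\,n^{-\sum_l((1+u)|z_l|^2-a)-Ct}.
\end{equation}

\medskip\noindent{\it Step 2: no compensation.} Condition on all the input weights, assuming that $\mathcal G$ occurs, and on all the output weights except $b_{j_1},\dots,b_{j_M}$. These $M$ weights keep their independent normal laws. For a constant $A$, let $P_A$ be the uniform distribution on $\prod_l[m_{j_l}-As_{j_l},\,m_{j_l}+As_{j_l}]$.

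For each $x\in S$, \eqref{e:fire} gives an $l$ with $g_{j_l}^\top x\ge t$. By \eqref{e:act}, $f_\theta(x)$ is then affine in $b_{j_l}$ with slope at least $ct$. Integrating over this coordinate first,
\[
E_{P_A}e^{-(f_\theta(x)-f_0(x))^2/(8\sigma_0^2)}\le\frac{C}{At},\qquad\text{so}\qquad E_{P_A}d_H(\theta)\ge2\vol(S)\Big(1-\frac C{At}\Big).
\]
Choose $A$, independently of $n$, so that the right side is a number $\varepsilon'>\varepsilon$. Since $d_H\le2$, we get $P_A(d_H\ge\varepsilon)\ge(\varepsilon'-\varepsilon)/2$. The normal law of the $M$ weights dominates a multiple of $P_A$ that depends only on $A$ and $M$. Hence $q(\Vc\mid\mathcal G)$ is bounded below by a positive number independent of $n$ and $q$.

Combine this with \eqref{e:G}, let $t\to0$, and take the infimum over $z_1,\dots,z_M$.
\end{proof}

\section{Exact tail exponent of the variational posterior}

An upper bound requires information about every node. The next theorem says that the number of nodes in use is controlled by the true function, whatever the width, and that all other nodes have the same limiting law.

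\begin{theorem}\label{t:str}
Suppose that (C1) and (B) hold in model (M1) or (M2). There is a set $\A$ of $O_P(R_n/\log n)$ nodes such that, with probability tending to one, under $\pi^*$ and uniformly over the nodes $j\notin\A$,
\[
\frac{\beta_j}{\zeta_n}\sim N\big(o(1),\,1+o(1)\big),\qquad
\frac{\gamma_{jh}}{\zeta_n}\sim N\Big(-\mu_h^*+o(1),\ \frac{(w_h^*)^2+o(1)}{2(1+u)\log n}\Big),\quad h=0,\dots,p.
\]
The subnetwork $\theta_\A$ formed by the intercept and the nodes in $\A$ satisfies
\begin{equation}\label{e:risk}
E_{\pi^*}d_H(\theta_\A)=O_P\big((R_n+\log n)/n\big).
\end{equation}
If $f_0$ is constant, then $\A$ is empty with probability tending to one.
\end{theorem}

\begin{proof}
Apply Propositions \ref{p:dich} and \ref{p:count} to $\pi^*$, with $\tau_n=\Delta_n=0$. For constant $f_0$, the integer $|\A|$ is $O_P(1/\log n)$.
\end{proof}

\begin{theorem}\label{t:up}
Suppose that (C1) and (B) hold in model (M1) or (M2). Then
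\[
\pi^*(\Vc)\le n^{-\min\{I(\varepsilon),\,1-a_0\}+o_P(1)} .
\]
If $I(\varepsilon)\le1-a_0$, or if $f_0$ is constant, then
\begin{equation}\label{e:exact}
\frac{-\log\pi^*(\Vc)}{\log n}\longrightarrow I(\varepsilon)\quad\text{in probability.}
\end{equation}
\end{theorem}

By \eqref{e:Ib}, the condition $I(\varepsilon)\le1-a_0$ holds for all small $\varepsilon$ whenever $u<a-a_0$. This is always the case in model (M2).

\begin{proof}
We work on the event of Theorem \ref{t:str}. Let $\rho\to0$ be the sequence defined in \eqref{e:rho}, for which $\psi_n(-\rho)$ is smaller than every power of $n$. For each node $j\notin\A$, define $z_j$ by
\[
g_j+\rho e_0=w^*\circ z_j-\mu^* .
\]
Under $\pi^*$ the $z_j$ are independent and normal, with means $o(1)$ and diagonal covariances with entries $(1+o(1))T^{-2}$.

Outside $S=\bigcup_{j\notin\A}H(z_j)$ we have $g_j^\top x<-\rho$ for all $j\notin\A$. If also $\max_{j\notin\A}|b_j|\le n$, these nodes together contribute less than any power of $n$ to $f_\theta$ outside $S$. The integrand on the right of \eqref{e:hel} lies in $[0,1]$ and is Lipschitz in $f_\theta(x)$. Hence $d_H(\theta)\le d_H(\theta_\A)+2\vol(S)+1/\log n$, and so
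\begin{equation}\label{e:three}
\pi^*(\Vc)\le\pi^*\Big(\max_{j\notin\A}|b_j|>n\Big)+\pi^*\Big(d_H(\theta_\A)>\frac1{\log n}\Big)+\pi^*\Big(\vol(S)\ge\frac\varepsilon2-\frac1{\log n}\Big).
\end{equation}
The first term is smaller than every power of $n$. By \eqref{e:risk} and Markov's inequality, the second is at most $n^{-(1-a_0)+o_P(1)}$.

If $f_0$ is constant and $\A$ is empty, then $d_H(\theta_\A)\le(\beta_0-f_0)^2/(4\sigma_0^2)$. By Proposition \ref{p:count}, the normal variable $\beta_0-f_0$ has second moment $O_P(n^{-1}\log n)$. In this case the second term is also smaller than every power of $n$, with probability tending to one.

For the third term, fix $0<I'<I(\varepsilon)$ and $0<t<1$. By Lemma \ref{l:I}, $I$ is left continuous and $H(z)$ is empty for $|z|<1$. Therefore, for large $n$, the third event in \eqref{e:three} implies
\[
\Sigma:=\sum_{j\notin\A}\big((1+u)|z_j|^2-a\big)1\{|z_j|\ge1\}\ge I' .
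\]
On $\{|z|\ge1\}$ the density of $z_j$ is at most $n^{-(1+u-o(1))|z|^2}$. It follows that
\[
E_{\pi^*}\big[n^{t(1+u)|z_j|^2}1\{|z_j|\ge1\}\big]\le n^{-(1-t)(1+u)+o(1)} .
\]
By independence,
\[
E_{\pi^*}n^{t\Sigma}\le\big(1+n^{-ta-(1-t)(1+u)+o(1)}\big)^{k_n}\le\exp\big(n^{-(1-t)(1+u-a)+o(1)}\big)\to1 .
\]
Thus the third term is at most $2n^{-tI'}$ for large $n$. Letting $t\to1$ and $I'\to I(\varepsilon)$ proves the upper bounds, and Theorem \ref{t:low} gives \eqref{e:exact}.
\end{proof}

\section{Moments of the variational posterior}

Under the flat prior, a node that fires has an output weight of order $n^{u/2}$. The Hellinger distance is bounded and does not record the size of this error, but the moments of the regression function do.

\begin{corollary}
Suppose that (C1) and (B) hold in model (M1). For every $r>0$,
\[
E_{\pi^*}\|f_\theta-f_0\|_2^r\ge n^{ru/2-(1+u-a)-o_P(1)} .
\]
In particular, the fourth moment tends to infinity in probability whenever $u>1-a$. This covers every prior allowed in Theorem 3.2 of \cite{BM}.
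\end{corollary}

\begin{proof}
Fix $0<t<1$. By Lemma \ref{l:I}, there is a $z_1$ with $|z_1|=1+t$ and $\vol(H(z_1))>0$. Apply Step 1 of the proof of Theorem \ref{t:low} with $M=1$. Since $|z_1|\le2$, it gives $\pi^*(\mathcal G)\ge cn^{-(1+u-a)-Ct}$ with $C$ independent of $t$.

On $\mathcal G$, the function $\psi_n(g_{j_1}^\top x)$ has $L_2$ norm at least a constant $c_t>0$. Condition on all weights except $b_{j_1}$. Projecting $f_\theta-f_0$ on this function gives
\[
\|f_\theta-f_0\|_2\ge c_t\zeta_n|b_{j_1}-b'|,
\]
where $b'$ does not depend on $b_{j_1}$. Since $s_{j_1}\ge1/2$, we have $E|b_{j_1}-b'|^r\ge c$. Multiply by $\pi^*(\mathcal G)$ and let $t\to0$.
\end{proof}

\section{Discussion}

The difference between polynomial and exponential concentration suggested by \cite{BM} does occur under their flat prior, and it occurs for ReLU networks under an ordinary normal prior. It is caused by the nodes that the fit does not need. Accurate optimization does not remove it, since it is shared by all solutions within $o(k_n)$ of the optimum.

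The results have four limitations. First, they do not cover the logistic network with a fixed prior, which is the setting of Theorem 3.1 in \cite{BM}. There a slightly negative pre-activation does not switch a node off. Second, when $f_0$ is not constant and $I(\varepsilon)>1-a_0$, we only place the exponent between $1-a_0$ and $I(\varepsilon)$. Closing this gap requires a tail bound for the nodes in $\A$. Third, we have taken $\sigma_0$ to be known. Finally, the argument compares $(p+1)\log\log n$ with $\log n$ for fixed $p$. When $p$ is large and $n$ is moderate, pruning of the kind seen by \cite{TT} may be cheaper.

\section{Appendix}

Throughout the Appendix, (C1) and (B) hold in model (M1) or (M2), $n$ is large, $k=k_n$ and $\lambda=\log n$. A quantity is called \emph{negligible} if it is $O(n^{-A})$ for every $A$.

\subsection{General Lemmas}

\noindent{\bf Free energy:} Let $\vartheta=\theta/\zeta_n$. Its prior is the standard normal distribution, which we denote by $\N$ in every dimension. Write $\K(q)=d_{KL}(q,\N)$ and $\chi(t)=\frac12(t-1-\log t)\ge0$. Then $\K(N(m,s^2))=m^2/2+\chi(s^2)$, and it follows that a product $q$ of $N$ normal distributions satisfies
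\begin{equation}\label{e:mom}
E_q|\vartheta|^2\le4\K(q)+2N .
\end{equation}
We use the Donsker--Varadhan inequality in the way customary in PAC-Bayesian analysis \citep{CAT}: for every distribution $q$ and every $q$-integrable $U$,
\begin{equation}\label{e:dv}
E_qU\le\K(q)+\log\int e^Ud\N .
\end{equation}
Define the following vectors in $\R^n$:
\begin{gather*}
Y=(y_i/\sigma_0)_i,\qquad \xi=(\xi_i)_i,\qquad v_\vartheta=\big((f_\theta(x_i)-f_0(x_i))/\sigma_0\big)_i,\\
\Psi(g)=\big(\zeta_n\psi_n(g^\top x_i)/\sigma_0\big)_i,\qquad \bar\Psi_0=(\zeta_n/\sigma_0)_i .
\end{gather*}
The map $\Psi$ is $n^C$-Lipschitz, and $|\Psi(g)|\le n^C(1+|g|)$. For a network with any number of nodes, let
\[
F(q)=\tfrac12E_q|\xi-v_\vartheta|^2+\K(q).
\]
For $q\in\Q_n$,
\begin{equation}\label{e:KL}
d_{KL}(q,\pi(\cdot|\data))=F(q)-\tfrac12|\xi|^2+\log Z,\qquad Z=\int e^{\ip\xi{v_\vartheta}-|v_\vartheta|^2/2}d\N .
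\end{equation}
As a function of the means and log-variances, $F$ is continuous and coercive. Hence it attains its minimum $F^*$ on $\Q_n$, and $\pi^*$ is a minimizer.

The letter $\nu$ always denotes a product of normal distributions on $\R^d$, with parameters $(\mu,w)$ as in \eqref{e:par}. Put
\[
\bar\Psi(\nu)=E_\nu\Psi(g),\quad B(\nu)=E_\nu|\Psi(g)|^2,\quad G(\nu)=\K(\nu)+\tfrac12\log(1+B(\nu)),\quad G_n=\inf_\nu G(\nu)\ge0 .
\]
Write $\bar\Psi_j=\bar\Psi(\nu_j)$ and $B_j=B(\nu_j)$ for $j\ge1$, and $B_0=|\bar\Psi_0|^2$. Independence gives
\begin{align}\label{e:F}
F(q)={}&\frac12\Big|Y-\sum_{j\ge0}m_j\bar\Psi_j\Big|^2+\sum_{j\ge0}\frac{m_j^2}2\big(1+B_j-|\bar\Psi_j|^2\big)\nonumber\\
&+\sum_{j\ge0}\chi\big(s_j^2(1+B_j)\big)+\frac12\log(1+B_0)+\sum_{j\ge1}G(\nu_j).
\end{align}
Thus $G(\nu_j)$ is the cost of a node with $m_j=0$ and the best $s_j$.

\medskip\noindent{\bf Firing sets:} Let
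\begin{equation}\label{e:rho}
\rho=n^{-\eta},\qquad \eta=\min\Big\{\frac1{4p+8},\frac u4\Big\}\ \text{ in (M1)},\qquad \eta=\frac1{4p+8}\ \text{ in (M2)}.
\end{equation}
Then $\psi_n(-\rho)$ is at most $\exp(-\zeta n^{u/4})$ in (M1), and is zero in (M2). With $\Lambda(g)=\max_{x\in\X}g^\top x$, define
\[
\E=\{g:\Lambda(g)\ge-\rho\},\qquad \W=\{g:|\Lambda(g)|\le\rho\}\cup\{g:|g|>1/\rho\}.
\]
The quantity $\sup_{g\notin\E}|\Psi(g)|$ is negligible. The function $\Lambda(g)$ is the bias coordinate of $g$ plus a function of the other coordinates. Conditioning on the latter, and using Markov's inequality for $|g|$, we get
\begin{equation}\label{e:W}
\nu(\W)\le\rho/\varsigma_0+\rho^2E_\nu|g|^2,
\end{equation}
where $\varsigma=w/T$ is the vector of standard deviations of $\nu$. In particular, $\N(\W)\le2\rho$.

\begin{lemma}\label{l:I}
The function $J$ has compact sublevel sets and a unique minimizer on $\mathcal C$. The set $H(z)$ is empty if $|z|<1$. For every $t>0$ there is a $z$ with $|z|=1+t$ and $\vol(H(z))>0$. The function $I$ is nondecreasing and left continuous, and it satisfies \eqref{e:Ib}.
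\end{lemma}

\begin{proof}
The set $\mathcal C$ is convex and contains $\mu=w=(1,\dots,1)$. Taking $x=(1,\dots,1)$ shows that $|w|\le\sqrt d|\mu|$ on $\mathcal C$. On a sublevel set, therefore, $\mu$ and $w$ are bounded and each $w_h$ is bounded away from zero. This gives compactness, and uniqueness follows from strict convexity.

If $x\in H(z)$, then $|z||w^*\circ x|\ge\mu^{*\top}x\ge|w^*\circ x|>0$, so $|z|\ge1$. The constraint holds with equality at some $x^*$, since otherwise $w^*$ could be enlarged. For $z=(1+t)(w^*\circ x^*)/|w^*\circ x^*|$ we have $(w^*\circ z-\mu^*)^\top x^*>0$, so $H(z)$ has positive volume. The choice $z_h=\mu_h^*/w_h^*$ gives $H(z)=\X$. These facts prove \eqref{e:Ib}.

Monotonicity is clear. Let $\varepsilon_m\uparrow\varepsilon$, and choose admissible configurations whose values are within $1/m$ of $I(\varepsilon_m)$. Each summand in \eqref{e:I} is at least $1+u-a>0$, so $M$ and the $|z_l|$ are bounded. Pass to a subsequence on which $M$ is constant and the $z_l$ converge. By Fatou's lemma, $\vol(\bigcup_lH(z_l))$ is upper semicontinuous, so the limit is admissible for $\varepsilon$. Hence $I(\varepsilon)\le\lim I(\varepsilon_m)$.
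\end{proof}

\begin{lemma}\label{l:om}
There are events $\Omega_n$, with probability tending to one, on which the following hold.
\begin{enumerate}
\item[(a)] $|Y|\le n$ and $|\xi|^2\le2n$.
\item[(b)] Every axis-parallel cube in $\X$ with side $t\ge n^{-1/(2p)}$ contains at least $cnt^p$ of the $x_i$.
\item[(c)] For $0\le L\le k$ and every parameter $\vartheta$ of a network with $L$ nodes,
\[
\ip\xi{v_\vartheta}\le\tfrac14|v_\vartheta|^2+C(L+1)\log(n+|\vartheta|).
\]
\item[(d)] For $0\le L\le k$ and networks with $L$ nodes, $\int\exp\big(\frac n2d_H(\theta)-\frac18|v_\vartheta|^2\big)d\N\le n^2$.
\item[(e)] For $1\le L\le k$, let $\Pi$ be the orthogonal projection onto the span of $(f_0(x_i))_i$, $\bar\Psi_0$ and $\Psi(g_1),\dots,\Psi(g_L)$. Then
\[
\int\exp\Big(\frac{1-\lambda^{-1}}2|\Pi\xi|^2+\eta\lambda\sum_{j=1}^L1_\W(g_j)\Big)d\N(g_1,\dots,g_L)\le\lambda^{3L}.
\]
\end{enumerate}
\end{lemma}

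\begin{proof}
Part (a) follows from the law of large numbers.

For (b), use a grid of mesh $1/N$ with $N=\lceil4n^{1/(2p)}\rceil$. The expected number of points in a cell is $n/N^p\ge c\sqrt n$. By Chernoff's bound, with probability tending to one every cell has at least half this number. A cube of side $t\ge n^{-1/(2p)}$ contains at least $(tN/2)^p$ cells.

For (c), condition on the design. For fixed $v$ we have $P(\ip\xi v\ge|v|^2/8+t)\le e^{-t/4}$. For an integer $m\ge1$, the map $\vartheta\mapsto v_\vartheta$ is $n^{Cm}$-Lipschitz on $\{|\vartheta|\le n^m\}$. The image of this ball therefore has a $1/n$-net of size at most $n^{C_1m(L+1)}$. Take $t=4(C_1+1)m(L+1)\lambda$. The probability of an exception in some net is at most $\sum_{m\ge1,L\ge0}n^{-m(L+1)}\to0$. If $v'$ is the net point nearest to $v_\vartheta$, then by (a),
\[
\ip\xi{v_\vartheta}\le|v'|^2/8+t+1\le|v_\vartheta|^2/4+t+2 .
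\]
The least $m\ge1$ with $n^m\ge|\vartheta|$ satisfies $m\lambda\le2\log(n+|\vartheta|)$.

For (d), note that by \eqref{e:hel}, for fixed $\vartheta$,
\begin{equation}\label{e:aff}
Ee^{-|v_\vartheta|^2/8}=(1-d_H(\theta)/2)^n\le e^{-nd_H(\theta)/2}.
\end{equation}
Each integral thus has expectation at most one, and the probability of an exception is at most $(k+1)/n^2$.

For (e), given the design and the $g_j$, the variable $|\Pi\xi|^2$ is chi-squared with at most $L+2\le3L$ degrees of freedom. The integral therefore has expectation at most $\lambda^{3L/2}(1+\N(\W)/\rho)^L\le(3\lambda^{3/2})^L$. The probability of an exception is at most $\sum_{L\ge1}(3\lambda^{-3/2})^L\to0$.
\end{proof}

From now on we work on $\Omega_n$. Constants and $o(1)$ terms are deterministic, and are uniform over the data in $\Omega_n$ and over the distributions and nodes under discussion.

\begin{lemma}\label{l:G}
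With $J^*=J(\mu^*,w^*)$,
\[
G_n=d\log T-d/2+J^*+o(1)=O(\log\lambda).
\]
If $G(\nu)\le G_n+o(1)$, then $(\mu,w)=(\mu^*,w^*)+o(1)$, $B(\nu)=o(1)$ and $\nu(\E)\le n^{-1-u+o(1)}$.
\end{lemma}

\begin{proof}
Under $\nu$ we can write $g=-\mu+w\circ V/T$ with $V\sim\N$, so that
\begin{equation}\label{e:gx}
g^\top x\le-\mu^\top x+|w\circ x||V|/T .
\end{equation}

\noindent{\it Upper bound.} Fix $0<t<1$ and take $(\mu,w)=(\mu^*,tw^*)$. Since $\mu^{*\top}x\ge|w^*\circ x|\ge w_0^*$, \eqref{e:gx} shows that $g\in\E$ implies $|V|\ge(1-\rho/w_0^*)T/t$. Hence $E_\nu[(1+|g|)^21_\E]\le n^{-(1+u)/t^2+o(1)}$. By \eqref{e:act},
\[
B(\nu)\le Cn^{1+u}E_\nu[(1+|g|)^21_\E]+o(1)=o(1).
\]
For every $\nu$,
\begin{equation}\label{e:Gid}
G(\nu)=d\log T-\frac d2+J(\mu,w)+\frac{|w|^2}{2T^2}+\frac12\log(1+B(\nu)).
\end{equation}
Since $J(\mu^*,tw^*)=J^*-d\log t$, letting $t\to1$ gives $G_n\le d\log T-d/2+J^*+o(1)$.

\medskip\noindent{\it Lower bound.} Let $G(\nu)\le G_n+o(1)$. Then $G(\nu)\le C\log\lambda$, so $|\mu|$, $\varsigma_h$, $1/\varsigma_h$ and $B(\nu)$ are all at most $\lambda^C$. Since $|\varsigma\circ x|\ge\varsigma_0$, the function $D(x)=\mu^\top x/|\varsigma\circ x|$ is $\lambda^C$-Lipschitz on $\X$. Let $D_0$ be its minimum. Then $D\le D_0+1$ on a cube of side $\lambda^{-C}$. For $x$ in this cube,
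\[
\nu(g^\top x\ge\varsigma_0)\ge1-\Phi(D_0+2),
\]
where $\Phi$ is the standard normal distribution function. By \eqref{e:act} and Lemma \ref{l:om}(b),
\[
\lambda^C\ge B(\nu)\ge\lambda^{-C}n^{1+u}\big(1-\Phi(D_0+2)\big).
\]
Hence $D_0\ge t_nT$ for a deterministic sequence $t_n\to1$, which means that $(\mu,t_nw)\in\mathcal C$. In particular,
\[
J(\mu,w)=J(\mu,t_nw)+d\log t_n\ge J^*-o(1).
\]
Comparing \eqref{e:Gid} with the upper bound gives the expansion of $G_n$, and also $B(\nu)=o(1)$ and $J(\mu,t_nw)\le J^*+o(1)$. Compactness and uniqueness in Lemma \ref{l:I} give $(\mu,w)=(\mu^*,w^*)+o(1)$. Finally, \eqref{e:gx} shows that $g\in\E$ implies $|V|\ge(1-o(1))T$, and this event has probability $n^{-1-u+o(1)}$.
\end{proof}

\begin{lemma}\label{l:F}
$F^*\le\frac12|\xi|^2+\frac12\log(1+B_0)+kG_n+O_P(R_n)$.
\end{lemma}

\begin{proof}
Let $\vartheta_0=\theta_{0n}/\zeta_n$. By (B), $|\vartheta_0|\le n$ and $k_{0n}\le k$. Let $q^0$ be the product normal distribution centered at $\vartheta_0$, with variance $1/(1+B_0)$ for the intercept and variance $n^{-2A}$ for every other weight. For a large constant $A$, the fluctuations of those other weights change $\frac12E|\xi-v_\vartheta|^2$ by at most one. This follows from the polynomial bounds on $\Psi$ and $Y$. The variance of the intercept contributes $\frac12s_0^2B_0+\chi(s_0^2)=\frac12\log(1+B_0)$. Therefore
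\[
F(q^0)\le\tfrac12|\xi-v_{\vartheta_0}|^2+\tfrac12\log(1+B_0)+\tfrac12|\vartheta_0|^2+Ck_{0n}\lambda+1 .
\]
Moreover, $E|v_{\vartheta_0}|^2=E\ip\xi{v_{\vartheta_0}}^2\le R_n/\sigma_0^2$. Now add $k-k_{0n}$ nodes with $m_j=0$, $s_j^2=1/(1+B_j)$ and $G(\nu_j)$ arbitrarily close to $G_n$, and use \eqref{e:F}.
\end{proof}

\subsection{Lemmas and Propositions for Theorems \ref{t:low}, \ref{t:str} and \ref{t:up}}

Fix deterministic nonnegative sequences $\tau_n\to0$ and $\Delta_n=o(k)$. Call $q\in\Q_n(\Delta_n)$ \emph{stable} if
\begin{enumerate}
\item[(S1)] the parameters $(m_j,s_j)_{j\ge0}$ minimize $F$ for the given $\nu_1,\dots,\nu_k$, and
\item[(S2)] no change of $(m_j,s_j,\nu_j)$ at a single node lowers $F$ by more than $\tau_n$.
\end{enumerate}
The variational posterior $\pi^*$ is stable with $\tau_n=\Delta_n=0$.

Setting all $m_j=0$ in \eqref{e:F} shows that $F^*\le\frac12|Y|^2+\frac12\log(1+B_0)+kG_n$. Thus a stable $q$ has $F(q)\le n^2$. By \eqref{e:mom},
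\begin{equation}\label{e:apr}
E_q|\vartheta|^2\le Cn^2,\qquad |r_j|\le n^C,\qquad\text{where } r_j=Y-\sum_{i\ne j}m_i\bar\Psi_i .
\end{equation}
As a function of the parameters $(m,s,\nu)$ of node $j$, \eqref{e:F} equals a constant plus
\[
-m\ip{r_j}{\bar\Psi(\nu)}+\tfrac12m^2(1+B(\nu))+\chi\big(s^2(1+B(\nu))\big)+G(\nu).
\]
Its minimum over $(m,s)$ is $G(\nu)-\Gamma_j(\nu)$, where
\[
\Gamma_j(\nu)=\frac{\ip{r_j}{\bar\Psi(\nu)}^2}{2(1+B(\nu))}
\]
is the gain from fitting the residual. Write $\Gamma_j=\Gamma_j(\nu_j)$. A stable $q$ has $s_j^2=1/(1+B_j)$ for $j\ge0$, and for $j\ge1$ it satisfies
\begin{equation}\label{e:opt}
m_j^2=\frac{2\Gamma_j}{1+B_j},\qquad G(\nu_j)-\Gamma_j\le G(\nu)-\Gamma_j(\nu)+\tau_n\quad\text{for all }\nu .
\end{equation}

The next lemma shows that a node which seldom fires gains almost nothing. It uses no information about the residual beyond \eqref{e:apr}.

\begin{lemma}\label{l:gain}
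Let $\alpha=(1+a)/2$. Every node of a stable $q$ satisfies
\[
G(\nu_j)\le G_n+\Gamma_j+\tau_n,\qquad \Gamma_j\le C\,\nu_j(\E)^\alpha(\Gamma_j+\lambda)+n^{-2}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{e:opt}, because $\Gamma_j(\nu)\ge0$. For $g\in\R^d$ put
\[
\Gamma^\circ(g)=\frac{\ip{r_j}{\Psi(g)}^2}{2(1+|\Psi(g)|^2)},
\]
and let $\nu$ have mean $g$ and all variances equal to $n^{-2A}$. Since $\Psi$ is $n^C$-Lipschitz, both $|\bar\Psi(\nu)-\Psi(g)|$ and $|\sqrt{1+B(\nu)}-\sqrt{1+|\Psi(g)|^2}|$ are at most $n^{C-A}$. The vectors $\bar\Psi(\nu)/\sqrt{1+B(\nu)}$ and $\Psi(g)/\sqrt{1+|\Psi(g)|^2}$ lie in the unit ball, and they differ by at most $2n^{C-A}$. By \eqref{e:apr}, a large constant $A$ gives $\Gamma_j(\nu)\ge\Gamma^\circ(g)-1$ for every $g$. Also $G(\nu)\le|g|^2+C\lambda$. Since $G(\nu_j)\ge0$, \eqref{e:opt} yields
\begin{equation}\label{e:pt}
\Gamma^\circ(g)\le\Gamma_j+|g|^2+C\lambda\qquad\text{for all }g\in\R^d .
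\end{equation}
By the Cauchy--Schwarz inequality,
\[
\big|E_{\nu_j}[\ip{r_j}{\Psi(g)}1_\E]\big|\le\big(2E_{\nu_j}[\Gamma^\circ(g)1_\E]\big)^{1/2}(1+B_j)^{1/2}.
\]
The contribution of $\E^c$ to $\ip{r_j}{\bar\Psi_j}$ is negligible. Hence
\[
\Gamma_j\le2E_{\nu_j}[\Gamma^\circ(g)1_\E]+n^{-2}.
\]
Insert \eqref{e:pt}. H\"older's inequality and the equivalence of normal moments give
\[
E_{\nu_j}[|g|^21_\E]\le C\nu_j(\E)^\alpha E_{\nu_j}|g|^2 .
\]
Finally, $E_{\nu_j}|g|^2\le4G(\nu_j)+2d\le C(\Gamma_j+\lambda)$, by \eqref{e:mom} and the first inequality of the lemma.
\end{proof}

Call node $j$ \emph{dormant} if $\nu_j(\E)\le\lambda^{-3}$, and \emph{active} otherwise.

\begin{proposition}\label{p:dich}
Let $q$ be stable.
\begin{enumerate}
\item Every dormant node satisfies $(\mu_j,w_j)=(\mu^*,w^*)+o(1)$, $B_j=o(1)$, $s_j=1+o(1)$, $m_j^2\le n^{-\alpha+o(1)}$ and $|\bar\Psi_j|^2\le n^{-1+o(1)}$.
\item Every active node satisfies $B_j\ge\sqrt n$ or $\nu_j(\W)\ge c$.
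\end{enumerate}
\end{proposition}

\begin{proof}
1. Since $\alpha\ge1/2$, Lemma \ref{l:gain} gives $\Gamma_j\le C\lambda^{-1/2}$, and hence $G(\nu_j)\le G_n+o(1)$. Lemma \ref{l:G} gives the claims about $\mu_j,w_j,B_j,s_j$, and also $\nu_j(\E)\le n^{-1+o(1)}$. A second application of Lemma \ref{l:gain} gives $m_j^2\le2\Gamma_j\le n^{-\alpha+o(1)}$. Finally, $|\bar\Psi_j|\le(\nu_j(\E)B_j)^{1/2}$ up to a negligible term.

2. Suppose that $j$ is active and $B_j<\sqrt n$. If $g\in\E\setminus\W$, then $\Lambda(g)>\rho$ and $|g|\le1/\rho$. Thus $g^\top x\ge\rho/2$ on a cube of side $\rho^2/(2\sqrt p)$, which is at least $n^{-1/(2p)}$. By \eqref{e:act} and Lemma \ref{l:om}(b),
\[
|\Psi(g)|^2\ge cn\rho^{2p+2}\ge cn^{1/2+1/(2p+4)} .
\]
It follows that $\nu_j(\E\setminus\W)\le Cn^{-1/(2p+4)}$, and so $\nu_j(\W)\ge\lambda^{-3}/2$.

By \eqref{e:W}, either the bias has standard deviation at most $4\rho\lambda^3$ under $\nu_j$, or $E_{\nu_j}|g|^2\ge1/(4\rho^2\lambda^3)$. In both cases $\K(\nu_j)\ge\eta\lambda/2$. The first inequality of Lemma \ref{l:gain} now gives $\Gamma_j\ge\eta\lambda/3$, and the second then forces $\nu_j(\E)\ge c$. Since $\nu_j(\E\setminus\W)=o(1)$, the claim follows.
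\end{proof}

It remains to rule out that many active nodes pay for themselves by fitting the noise. We show that the total gain from the noise is at most the KL cost of their input weights, up to smaller terms, and that each of them has a further cost of order $\log n$.

\begin{proposition}\label{p:count}
There is a random variable $\bar R=O_P(R_n+\Delta_n)$, depending only on the data, with the following property. For every stable $q$ with active set $\A$,
\[
|\A|\le C\bar R/\lambda,\qquad E_q|v_{\vartheta_\A}|^2+nE_qd_H(\theta_\A)\le C(\bar R+\lambda).
\]
\end{proposition}

\begin{proof}
Put $L=|\A|$ and $v=v_{\vartheta_\A}$, and let $q_\A$ be the law of $\vartheta_\A$. After relabeling, $q_\A$ is a distribution for a network with $L$ nodes. Lemma \ref{l:om} applies to it although $\A$ depends on the data. Write $\K(q_\A)=\K_0+\K_b+\K_g$ for the contributions of the intercept, the output weights and the input weights.

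\medskip\noindent{\it Step 1: removing the dormant nodes.} By (S1), the quadratic function of $(m_j)$ in \eqref{e:F} has zero gradient at $q$. Setting $m_j=0$ at all dormant nodes therefore raises $F$ by
\[
\frac12\Big|\sum_{j\text{ dormant}}m_j\bar\Psi_j\Big|^2+\sum_{j\text{ dormant}}\frac{m_j^2}2(1+B_j-|\bar\Psi_j|^2)\le n^{2a-\alpha-1+o(1)}+n^{a-\alpha+o(1)}=o(1).
\]
Here we used Proposition \ref{p:dich} and $a<\alpha<1$. By \eqref{e:F}, the new value of $F$ is at least $F(q_\A)+(k-L)G_n$. Compare this with Lemma \ref{l:F}, and use $G_n\le C\log\lambda$. For some $\bar R\ge1$ of the stated order,
\begin{equation}\label{e:star}
E_q\big[\tfrac12|v|^2-\ip\xi v\big]+\K_0+\K_b+\K_g\le\tfrac12\log(1+B_0)+\bar R+CL\log\lambda .
\end{equation}

\medskip\noindent{\it Step 2: a crude bound.} Lemma \ref{l:om}(c), Jensen's inequality and \eqref{e:apr} turn \eqref{e:star} into
\begin{equation}\label{e:crude}
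\tfrac14E_q|v|^2+\K_0+\K_b+\K_g\le\bar R+C(L+1)\lambda .
\end{equation}

\medskip\noindent{\it Step 3: counting.} Suppose that $L\ge1$. The vector $v$ lies in the range of $\Pi$, so $\ip\xi v-\frac12|v|^2\le\frac12|\Pi\xi|^2$. Apply \eqref{e:dv} to the input weights, use Lemma \ref{l:om}(e), and divide by $1-\lambda^{-1}$. This gives
\[
E_q\big[\ip\xi v-\tfrac12|v|^2\big]+\eta\lambda\sum_{j\in\A}\nu_j(\W)\le(1+2/\lambda)\K_g+6L\log\lambda .
\]
Add this inequality to \eqref{e:star}. Because $s_j^2=1/(1+B_j)$, the KL contribution of $b_j$ is at least $\frac12\log(1+B_j)-\frac12$. Using this for $j=0$, and then \eqref{e:crude} for $\K_g$, we obtain
\[
\K_b+\eta\lambda\sum_{j\in\A}\nu_j(\W)\le\tfrac12+\bar R+2\K_g/\lambda+CL\log\lambda\le C\bar R+CL\log\lambda .
\]
By part 2 of Proposition \ref{p:dich}, every active node contributes at least $c\lambda$ to the left side. Since $\log\lambda=o(\lambda)$, it follows that $L\le C\bar R/\lambda$.

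\medskip\noindent{\it Step 4: risk.} For every $L\ge0$, the right side of \eqref{e:crude} is now at most $C(\bar R+\lambda)$. By \eqref{e:dv} and Lemma \ref{l:om}(d),
\[
\tfrac n2E_qd_H(\theta_\A)\le\tfrac18E_q|v|^2+\K(q_\A)+2\lambda\le C(\bar R+\lambda).\qedhere
\]
\end{proof}

\begin{proposition}\label{p:near}
Let $\Delta_n=o(k)$. With probability tending to one, every $q\in\Q_n(\Delta_n)$ has at least $k/2$ nodes satisfying \eqref{e:shape}.
\end{proposition}

\begin{proof}
We pass to a nearby stable distribution, following the idea of the variational principle of \cite{EKE}. We may assume that $\Delta_n\ge1$. Put $\tau_n=\sqrt{\Delta_n/k}$.

Starting from $q$, minimize $F$ over all the $(m_j,s_j)$. As long as (S2) fails, make a change at one node that lowers $F$ by more than $\tau_n$, and minimize over all the $(m_j,s_j)$ again. The process stops after at most $\Delta_n/\tau_n=o(k)$ rounds. The result is a stable distribution that has the same $\nu_j$ as $q$ at all but $o(k)$ nodes. By Propositions \ref{p:dich} and \ref{p:count}, all but $o_P(k)$ nodes of $q$ therefore satisfy $(\mu_j,w_j)=(\mu^*,w^*)+o(1)$ and $B_j\le1$.

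By \eqref{e:F}, the original $q$ satisfies $\sum_j\chi(s_j^2(1+B_j))\le\Delta_n$. A node with $B_j\le1$ and $s_j<1/2$ contributes at least $\chi(1/2)>0$ to this sum, so there are only $o(k)$ such nodes.
\end{proof}

\begin{proposition}\label{p:post}
We have $\pi(\Vc|\data)\le e^{-n\varepsilon/2+o_P(n)}$ and $d_{KL}(\pi^*,\pi(\cdot|\data))=O_P(k\log\log n)$.
\end{proposition}

\begin{proof}
Bounds of this type are standard (compare \citealp{LEE,BM}). We include a proof that covers both models. By Lemmas \ref{l:G} and \ref{l:F}, $F^*-\frac12|\xi|^2\le O_P(k\log\lambda)$. Since $EZ=1$, \eqref{e:KL} gives the bound on the divergence. Since the divergence is nonnegative, \eqref{e:KL} also gives $\log Z\ge-O_P(k\log\lambda)$.

By Lemma \ref{l:om}(c), on $\Omega_n$,
\[
Z\,\pi(\Vc|\data)\le\int_{\Vc}e^{-|v_\vartheta|^2/8}(n+|\vartheta|)^{C(k+1)}d\N .
\]
By \eqref{e:aff} and the moments of the normal distribution, the right side has expectation at most $e^{-n\varepsilon/2+Ck\lambda}$. Markov's inequality and $k\lambda=o(n)$ complete the proof.
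\end{proof}

\end{document}
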